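# Order-Independent Sobolev-Mercer Expansions, Spectral Sets and Weak Tilings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite kernel of class $C^{k,k}$ on a bounded domain $\Theta\subset\mathbb R^d$ has an optimal Mercer-type expansion in each of the spaces $H^0(\Theta),\dots,H^k(\Theta)$. We ask when these expansions coincide. Call the kernel non-degenerate of order $k$ if linear combinations of its eigenfunctions approximate every test function in $H^k$. For a stationary kernel of this kind, the expansions of orders $0$ and $k\ge1$ coincide if and only if the support of the spectral measure is a spectrum of $\Theta$ in the sense of Fuglede. Otherwise, for all large $m$, the $m$-term Karhunen-Loève approximation of order $k$ is strictly better in $H^k$ than any $m$ terms of the classical one.

Without stationarity, we show that if a kernel is non-degenerate of order $d$ and has the same expansion at all orders $0,\dots,d$, then $\Theta$ weakly tiles space by congruent copies. A convex $\Theta$ must then be a polytope, and in the plane it has at most six sides. Both the number six and the order two are optimal in the plane.

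## 1. Introduction

Mercer's theorem and the Karhunen-Loève (KL) representation select one expansion of a covariance kernel, namely the one that is optimal in $L^2$. For a differentiable kernel, Rademacher [9] recently constructed a whole scale of expansions, which are optimal for the kernel and its derivatives together. This work investigates when that scale collapses to a single expansion. The question turns out to be one about tilings.

*Sobolev-Mercer expansions.* The kernel operator of order $k$ associated with a kernel $h$ acts on $H^k(\Theta)$ by
$$[T_{h,k}f](x)=\sum_{|\alpha|\le k}\int_\Theta \partial_y^\alpha h(x,y)\,\partial^\alpha f(y)\,dy .$$
If $h$ is positive definite, its non-zero eigenvalues and $H^k$-normalized eigenfunctions give
$$h(x,y)=\sum_j\lambda_{j,k}\,e_{j,k}(x)\overline{e_{j,k}(y)}. \tag{1.1}$$
The case $k=0$ is Mercer's expansion. For a periodic stationary kernel on a cube, every $k$ gives the Fourier series, and only the ordering and normalization of the terms change. We therefore ask:

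> *For which kernels, and on which domains, is (1.1) independent of the order $k$?*

*Spectral sets.* A set $\Lambda\subset\mathbb R^d$ is a *spectrum* of $\Theta$ if the functions $e^{i\xi\cdot x}$, $\xi\in\Lambda$, form an orthogonal basis of $L^2(\Theta)$. A domain that has a spectrum is called *spectral*. Fuglede [2] conjectured that the spectral sets are exactly those that tile $\mathbb R^d$ by translations. This is false in general, but Lev and Matolcsi [5] proved it for convex domains. Their main tool is that every spectral set tiles weakly, that is, with fractional weights.

*Relevant literature.* Term-wise differentiation of the KL expansion goes back to Kadota [4]. Dai, Müller and Tao [1] point out that the differentiated series is in general not the KL expansion of the derivative. In the same direction, [9, Remark 6] reports numerical evidence against a term-wise relation between the $\lambda_{j,k}$ and the $L^2$-eigenvalues of the differentiated kernels. Neither work characterizes the cases of equality.

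On an interval, orthogonal systems with orthogonal derivatives were studied by Lewis [6] and Gagaev [3], and Root and Pitcher [10] related uncorrelated Fourier coefficients of a stationary process to periodicity. Trigonometric eigenfunctions of the Laplacian are linked to tessellations by reflection in [11]. In our problem, neither the form of the eigenfunctions nor a boundary condition is prescribed.

*Contributions and outline.* Section 2 introduces non-degeneracy of order $k$. This condition holds for every stationary $C^{k,k}$ kernel with a non-zero spectral density, and it allows boundary conditions such as periodicity.

In Section 3.1 we treat stationary kernels that are non-degenerate of order $k\geq1$. Their expansions of orders $0$ and $k$ coincide exactly when the support of the spectral measure is a spectrum of $\Theta$. This is also exactly when the term-wise relation of [9] holds (Theorem 3.4). As a consequence we obtain a characterization of spectral sets (Corollary 3.5). No regularity of the boundary is needed.

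In Section 3.2 we drop stationarity. New domains then appear, including all triangles, but an obstruction remains. If a kernel is non-degenerate of order $d$ and its expansions of orders $0,\dots,d$ coincide, then $\Theta$ weakly tiles by congruent copies (Theorem 3.6). A convex $\Theta$ must then be a polytope, with at most six sides if $d=2$ (Corollary 3.7). In particular, no such kernel exists on a disc.

Section 4 concerns stationary random fields. In the non-degenerate, non-spectral case, the Sobolev expansion is strictly better at every sufficiently large truncation level (Theorem 4.1). We then weaken non-degeneracy in two situations. For the term-wise relation with $k\ge2$, injectivity on $L^2$ suffices (Theorem 4.3). On an interval with $k=1$, infinite rank suffices to force periodicity up to a phase (Theorem 4.4), although there are exceptions of arbitrarily large finite rank (Example 3).

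## 2. Preliminaries

Throughout, $\Theta\subset\mathbb R^d$ is non-empty, bounded, open and connected, with volume $|\Theta|$. Functions are complex-valued, so real kernels are a special case. Inner products are linear in the first argument. Norms and inner products without a subscript refer to $L^2(\Theta)$, and $u\otimes v=\langle\cdot,v\rangle u$. We write $D=-i\partial$ and
$$\langle f,g\rangle_{H^k}=\sum_{|\alpha|\le k}\langle D^\alpha f,D^\alpha g\rangle,\qquad q_m(\xi)=\sum_{|\alpha|=m}\xi^{2\alpha},\qquad P_k=q_0+\dots+q_k .$$
Thus $\langle f,\varphi\rangle_{H^k}=\langle f,P_k(D)\varphi\rangle$ for $\varphi\in C_c^\infty(\Theta)$. Finally, put
$$\chi_\xi(x)=e^{i\xi\cdot x},\qquad s(\xi,\eta)=\langle\chi_\eta,\chi_\xi\rangle .$$

*Expansions.* All kernels are Hermitian and positive definite (in the non-strict sense). We write $h\in C^{k,k}$ if $\partial_x^\alpha\partial_y^\beta h$ is uniformly continuous on $\Theta\times\Theta$ for $|\alpha|,|\beta|\le k$.

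We use the following standard facts ([9, Section 3], [13, Chapter 4]), whose proofs are the same over $\mathbb R$ and $\mathbb C$. The reproducing kernel Hilbert space $H_h$ is contained in $C^k(\overline\Theta)$. Every orthonormal basis $\{f_j\}$ of $H_h$ satisfies
$$\partial_x^\alpha\partial_y^\beta h(x,y)=\sum_j\partial^\alpha f_j(x)\,\overline{\partial^\beta f_j(y)},\qquad |\alpha|,|\beta|\le k, \tag{2.1}$$
with uniform convergence. The inclusion $J_k\colon H_h\to H^k(\Theta)$ is Hilbert-Schmidt, and the reproducing property gives $T_{h,k}=J_kJ_k^*$.

An orthonormal basis of $H_h$ will be called an *expansion* of $h$. It is *of order $\ell\le k$* if it is orthogonal in $H^\ell(\Theta)$, or equivalently, if it diagonalizes $B_\ell:=J_\ell^*J_\ell$. By the singular value decomposition of $J_\ell$, these are precisely the systems $f_j=\sqrt{\lambda_{j,\ell}}\,e_{j,\ell}$. We say that the expansions of several orders *coincide* if one basis has all these orders. The ordering of the terms is disregarded.

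**Assumption 1** (Non-degeneracy). A kernel $h\in C^{k,k}$ is *non-degenerate of order $k$* if the closure of $H_h$ in $H^k(\Theta)$ contains $C_c^\infty(\Theta)$.

This property passes to lower orders. For $k=0$ it means that $T_{h,0}$ is injective. In general it says that a functional on $H^k(\Theta)$ which annihilates $H_h$ vanishes on test functions, so that it acts as a boundary condition.

*Stationary kernels.* A kernel is *stationary* if
$$h(x,y)=\int_{\mathbb R^d}e^{i\xi\cdot(x-y)}\,d\mu(\xi)$$
for a finite positive measure $\mu$. We fix any such *spectral measure* and put $\Lambda=\operatorname{supp}\mu$. If $h\in C^{k,k}$, then the Fourier transform of $\mu$ is of class $C^{2k}$ near the origin, and hence $\int|\xi|^{2k}d\mu<\infty$.

**Remark 1** (Kernels with a spectral density). A stationary $h\in C^{k,k}$ is non-degenerate of order $k$ whenever $\Lambda$ has positive Lebesgue measure. Indeed, if $u\perp H_h$ in $H^k(\Theta)$, then
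$$0=\langle T_{h,k}u,u\rangle_{H^k}=\int|\langle u,\chi_\xi\rangle_{H^k}|^2\,d\mu(\xi).$$
The real-analytic function $\xi\mapsto\langle u,\chi_\xi\rangle_{H^k}$ vanishes on $\Lambda$, and therefore everywhere. Fourier inversion gives $u\perp C_c^\infty(\Theta)$ in $H^k(\Theta)$. This covers the Gaussian kernel and all Matérn kernels of class $C^{k,k}$.

*Weak tilings.* Let $W$ be the group of signed permutation matrices, and let $G$ be the group of motions $x\mapsto gx+z$ with $g\in W$ and $z\in\mathbb R^d$. Adapting [5, Definition 1.4], we say that $\Theta$ *weakly tiles under $G$* if there is a positive measure $\nu$ on $G$, finite on compact sets, such that

- (W1) $\displaystyle\int_G\mathbf 1_{\tau\Theta}(x)\,d\nu(\tau)=1$ for almost every $x\in\mathbb R^d$;
- (W2) $\nu(\{\mathrm{id}\})=1$, and $\tau\Theta\cap\Theta=\emptyset$ for $\nu$-almost every $\tau\ne\mathrm{id}$.

## 3. Order-Independent Expansions

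We begin with two observations. The first turns double orthogonality into a differential equation.

**Lemma 3.1.** *Let $h\in C^{k,k}$ be non-degenerate of order $k$. Suppose that $f\in H_h$ and $\rho\in\mathbb R$ satisfy*
$$\langle f,g\rangle_{H^k}=\rho\langle f,g\rangle\qquad\text{for all }g\in H_h. \tag{3.1}$$
*Then $P_k(D)f=\rho f$ in the sense of distributions on $\Theta$. This applies to each member of an expansion that has both orders $0$ and $k$, with $\rho=\|f\|_{H^k}^2/\|f\|^2$.*

*Proof.* By continuity, (3.1) extends to the $H^k$-closure of $H_h$, and hence to all test functions. For a member of a common expansion, (3.1) holds when $g$ is any member of that expansion, and so for all $g\in H_h$. ∎

We say that $h\in C^{k,k}$ satisfies the *term-wise relation of order $k$* if its $H^k$-eigensystem can be chosen with the following property. For every $|\alpha|\le k$, the non-zero numbers among $\lambda_{j,k}\|\partial^\alpha e_{j,k}\|^2$ are, up to ordering, the non-zero eigenvalues of the $L^2$-integral operator with kernel $\partial_x^\alpha\partial_y^\alpha h$. Apart from the freedom to reorder, this is the relation considered in [9, Remark 6].

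**Lemma 3.2.** *The term-wise relation of order $k$ holds if and only if $h$ has an expansion $\{f_j\}$ such that $\{D^\alpha f_j\}_j$ is orthogonal in $L^2(\Theta)$ for every $|\alpha|\le k$.*

*Proof.* By (2.1), the operator in question is $\sum_jD^\alpha f_j\otimes D^\alpha f_j$. The sum of its squared eigenvalues is $\sum_{i,j}|\langle D^\alpha f_i,D^\alpha f_j\rangle|^2$. Under the term-wise relation, with $f_j=\sqrt{\lambda_{j,k}}\,e_{j,k}$, this sum equals $\sum_j\|D^\alpha f_j\|^4$. So the terms with $i\ne j$ vanish. Conversely, an expansion with these orthogonality properties is of order $k$, and the non-zero eigenvalues are the non-zero numbers $\|D^\alpha f_j\|^2$. ∎

### 3.1. Stationary Kernels

The next identity expresses the total boundary term of the eigenfunctions through the overlap of the exponentials. It is a version of the elementary formula $\operatorname{tr}(S^2M^2)-\operatorname{tr}(SMSM)=\frac12\|[S,M]\|_{HS}^2$ for Hermitian matrices.

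**Proposition 3.3.** *Let $h\in C^{k,k}$ be stationary and let $\{f_j\}$ be an expansion of order $0$. Then $f_j\in C^{2k}(\overline\Theta)$ and*
$$\sum_j\|f_j\|^2\Big(\langle P_k(D)f_j,f_j\rangle-\|f_j\|_{H^k}^2\Big)=\frac12\sum_{|\alpha|\le k}\iint(\xi^\alpha-\eta^\alpha)^2\,|s(\xi,\eta)|^2\,d\mu(\xi)\,d\mu(\eta). \tag{3.2}$$
*If $k\ge1$, $T_{h,0}$ is injective and (3.2) vanishes, then $\Lambda$ is a spectrum of $\Theta$.*

*Proof.* For $|\alpha|\le2k$ define the Hilbert-Schmidt operator
$$K_\alpha=\int\xi^\alpha\,\chi_\xi\otimes\chi_\xi\,d\mu(\xi).$$
Then $K_0=T_{h,0}$. Differentiation under the integral gives $K_0f\in C^{2k}(\overline\Theta)$ and $D^\alpha K_0f=K_\alpha f$ for $f\in L^2(\Theta)$. Since $K_0f_j=\|f_j\|^2f_j$, we obtain $K_\alpha f_j=\|f_j\|^2D^\alpha f_j$. Moreover, $K_\alpha$ vanishes on $\ker K_0$.

Computing the Hilbert-Schmidt inner product in an eigenbasis of $K_0$, and also from the definition, yields
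$$\sum_j\|f_j\|^2\langle D^\alpha f_j,D^\beta f_j\rangle=\langle K_\alpha,K_\beta\rangle_{HS}=\iint\xi^\alpha\eta^\beta|s(\xi,\eta)|^2\,d\mu(\xi)\,d\mu(\eta). \tag{3.3}$$
The series converges absolutely. Hence the left side of (3.2) equals
$$\sum_{|\alpha|\le k}\iint(\xi^{2\alpha}-\xi^\alpha\eta^\alpha)|s(\xi,\eta)|^2\,d\mu(\xi)\,d\mu(\eta),$$
and symmetrizing in $\xi,\eta$ proves (3.2).

Suppose that $k\ge1$ and (3.2) vanishes. The terms with $|\alpha|=1$ and the continuity of $s$ give $s(\xi,\eta)=0$ for all distinct $\xi,\eta\in\Lambda$. A function orthogonal to all $\chi_\xi$, $\xi\in\Lambda$, lies in $\ker K_0$. So injectivity gives completeness. ∎

**Theorem 3.4** (Stationary kernels). *Let $k\ge1$ and let $h\in C^{k,k}$ be stationary and non-degenerate of order $k$. Then the following are equivalent:*

(i) *The expansions of orders $0$ and $k$ coincide.*

(ii) *The term-wise relation of order $k$ holds.*

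(iii) *$\Lambda=\operatorname{supp}\mu$ is a spectrum of $\Theta$.*

*In this case the expansions of all orders $0,\dots,k$ coincide.*

*Proof.* (i) ⇒ (iii): For a common expansion, every term on the left of (3.2) vanishes by Lemma 3.1. Since $T_{h,0}$ is injective, Proposition 3.3 applies.

(iii) ⇒ (ii): Since $s(\xi,\eta)\neq0$ for small $|\xi-\eta|$, a spectrum is uniformly discrete. Thus $T_{h,0}=\sum_{\xi\in\Lambda}\mu(\{\xi\})\chi_\xi\otimes\chi_\xi$. By orthogonality, the functions $\mu(\{\xi\})^{1/2}\chi_\xi$ form an expansion of order $0$. As $D^\alpha\chi_\xi=\xi^\alpha\chi_\xi$, Lemma 3.2 gives (ii).

(ii) ⇒ (i): The expansion in Lemma 3.2 is of every order $0,\dots,k$. ∎

**Corollary 3.5.** *Let $k\ge1$. The domain $\Theta$ is spectral if and only if it carries a stationary (possibly complex) kernel that is non-degenerate of order $k$ and whose expansions of orders $0$ and $k$ coincide. For convex $\Theta$, this happens if and only if $\Theta$ tiles $\mathbb R^d$ by translations, and the kernel can then be chosen real.*

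*Proof.* One direction is Theorem 3.4. Conversely, given a spectrum $\Lambda$, put $\mu=\sum_{\xi\in\Lambda}e^{-|\xi|^2}\delta_\xi$. The resulting kernel is smooth and $\chi_\xi\in H_h$ for $\xi\in\Lambda$. For a test function $\varphi$, the coefficients in
$$\varphi=|\Theta|^{-1}\sum_{\xi\in\Lambda}\langle\varphi,\chi_\xi\rangle\chi_\xi$$
decay faster than any power of $|\xi|$. The series therefore converges in $H^k(\Theta)$, so $h$ is non-degenerate and Theorem 3.4 applies.

A convex domain is spectral if and only if it tiles by translations, and in that case it has a lattice as a spectrum [5, Theorem 1.1 and Section 1.1]. For a lattice, $\mu$ is symmetric and $h$ is real. ∎

### 3.2. General Kernels

Without stationarity there is no spectral measure, and two orders impose no restriction on a smooth domain.

**Example 1** (Heat kernels). Let $\partial\Theta$ be smooth, and let $\psi_j$ be orthonormal Dirichlet eigenfunctions of $-\Delta$ with eigenvalues $\rho_j$. They are orthogonal in both $L^2$ and $H^1$. By elliptic regularity, the kernel $\sum_je^{-\rho_j}\psi_j(x)\overline{\psi_j(y)}$ is smooth, and the eigenfunction series of a test function converges in every $H^k$. So this kernel is non-degenerate of every order, and its expansions of orders $0$ and $1$ coincide.

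With more orders, a geometric obstruction reappears. The proof of the next theorem first recovers frequencies from the eigenfunctions. It then adapts the autocorrelation construction of Lev and Matolcsi [5, Section 3], which they attribute to Hof, to sums of exponentials with unknown coefficients.

**Theorem 3.6** (General kernels). *Let $h\in C^{d,d}$ be non-degenerate of order $d$, and suppose that its expansions of orders $0,1,\dots,d$ coincide. Then $\Theta$ weakly tiles under $G$, with a measure $\nu$ that is invariant under $\tau\mapsto\tau^{-1}$.*

*Proof.* Normalizing the common expansion gives an orthonormal basis $\{e_j\}$ of $L^2(\Theta)$. By Lemma 3.1, applied at each order, there are vectors $a_j\in\mathbb R^d$ with
$$q_m(D)e_j=a_{j,m}e_j,\qquad m=1,\dots,d. \tag{3.4}$$
Below, $R$ is a large parameter. All constants are independent of $R$ and $j$.

*Step 1 (Trigonometric eigenfunctions).* The $q_m$ are the complete homogeneous symmetric polynomials in $\xi_1^2,\dots,\xi_d^2$. They and the elementary symmetric polynomials are polynomials in each other. Hence the fibres of $q=(q_1,\dots,q_d)$ on $\mathbb R^d$ are the $W$-orbits. Also, $q$ maps the chamber $\mathcal C=\{0<\xi_1<\dots<\xi_d\}$ diffeomorphically onto an open set.

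Call $j$ *regular* if $a_j=q(\xi^{(j)})$ for some $\xi^{(j)}\in\mathcal C$. The polynomial $t\mapsto\prod_l(t^2-\xi_l^2)$ vanishes at each $t=\xi_i$, and its coefficients are polynomials in $q(\xi)$. Substituting $D$ for $\xi$ and using (3.4), we find for regular $j$ that
$$\prod_{l=1}^d\big(D_i^2-(\xi^{(j)}_l)^2\big)e_j=0,\qquad i=1,\dots,d.$$
This polynomial in $D_i$ has simple real roots. Lagrange interpolation in each $D_i$ therefore splits $e_j$ into joint eigenfunctions of $D_1,\dots,D_d$, each of which still satisfies (3.4). On the connected set $\Theta$, these are multiples of exponentials $\chi_\eta$ with $q(\eta)=a_j$. Consequently
$$e_j=\sum_{g\in W}c_{j,g}\,\chi_{g\xi^{(j)}}, \tag{3.5}$$
and we extend $e_j$ to $\mathbb R^d$ by this formula.

Let $Q=\prod_{i=1}^d[4i,4i+1]$ and $Q'=\prod_{i=1}^d[4i-1,4i+2]\subset\mathcal C$. The cubes $gQ'$, $g\in W$, have mutual distance at least $1$. By the Riemann-Lebesgue lemma and $\|e_j\|=1$,
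$$|\Theta|\sum_g|c_{j,g}|^2=1+o(1)\qquad\text{as }R\to\infty,\text{ uniformly for }\xi^{(j)}\in RQ'. \tag{3.6}$$
In particular, these coefficients are bounded. So there is a $\delta>0$ with the following property: if $\xi^{(j)}\in RQ'$ and $|\xi^{(j)}-t|\le\delta$, then $e_j$ lies within $L^2$-distance $1/2$ of $\operatorname{span}\{\chi_{gt}\mid g\in W\}$. By Bessel's inequality, at most $\frac43|W|$ indices can satisfy this for a given $t$. Thus
$$\#\{j\mid\xi^{(j)}\in RQ'\cap B\}\le C\qquad\text{for every unit ball }B. \tag{3.7}$$

*Step 2 (Localization).* Let $\varphi\in C_c^\infty(\Theta)$, $t\in RQ$, $g\in W$ and $u=\varphi\chi_{gt}$. Since $q_m(gt)=q_m(t)$, Leibniz' rule gives $\|(q_m(D)-q_m(t))u\|\le C_\varphi R^{2m-1}$. Put $b_j=(R^{-2m}a_{j,m})_{m\le d}$. By (3.4) and Parseval's identity,
$$\sum_jR^2\,|b_j-q(t/R)|^2\,|\langle u,e_j\rangle|^2\le C_\varphi .$$
If $b_j\in q(Q')$, then $j$ is regular and $R|b_j-q(t/R)|\ge c|\xi^{(j)}-t|$, because $q$ is bi-Lipschitz on $Q'$. Otherwise $R|b_j-q(t/R)|\ge cR$, because $q(Q)$ is a compact subset of the interior of $q(Q')$. Writing $I(t,r)$ for the set of regular $j$ with $|\xi^{(j)}-t|<r$, we conclude that
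$$\sum_{j\notin I(t,r)}|\langle\varphi\chi_{gt},e_j\rangle|^2\le C_\varphi r^{-2},\qquad 0<r\le R. \tag{3.8}$$

Let $I_R$ be the set of regular $j$ with $\xi^{(j)}\in RQ$, and let $N=\#I_R$. Fix one $\varphi\ne0$ and an $r$ with $C_\varphi r^{-2}<\|\varphi\|^2$. Then (3.8) shows that $I(t,r)\ne\emptyset$ for every $t\in RQ$. Together with (3.7), this gives $N\asymp R^d$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_j\mid j\in I_R\}$. On $\mathbb R^d\times\mathbb R^d$ define
$$\Pi(x,y)=\sum_{j\in I_R}e_j(x)\overline{e_j(y)},\qquad p_R(x,y)=\frac{|\Theta|}{N}\,|\Pi(x,y)|^2 .$$
For $j\in I_R$, let $r_j$ be the distance from $\xi^{(j)}$ to $\partial(RQ)$. By (3.5), (3.6) and (3.8),
$$\|(1-\Pi)(\varphi e_j)\|^2\le C_\varphi(1+r_j)^{-2}.$$
By (3.7), each layer $n\le r_j<n+1$ contains $O(R^{d-1})$ indices. For real $\varphi$ it follows that
$$\|[\varphi,\Pi]\|_{HS}^2=2\|(1-\Pi)\varphi\Pi\|_{HS}^2=O(R^{d-1}).$$
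In terms of kernels, this says
$$\iint_{\Theta\times\Theta}|\varphi(x)-\varphi(y)|^2\,p_R(x,y)\,dx\,dy=O(R^{-1}). \tag{3.9}$$

*Step 3 (The limit measure).* By (3.5),
$$\Pi(x,y)=\sum_{g,g'\in W}F_{g,g'}(g^{-1}x-g'^{-1}y),\qquad F_{g,g'}=\sum_{j\in I_R}c_{j,g}\overline{c_{j,g'}}\,\chi_{\xi^{(j)}}.$$
Majorize the indicator of a unit ball $B$ by a Gaussian and use (3.7). This gives
$$\int_B|F_{g,g'}|^2\le C\sum_{j,l\in I_R}e^{-|\xi^{(j)}-\xi^{(l)}|^2/4}\le CN, \tag{3.10}$$
uniformly in $B$. Along a sequence $R\to\infty$, the measures $|\Theta|N^{-1}|F_{g,g'}(z)|^2dz$ therefore converge vaguely to locally finite measures $\nu_{g,g'}$.

Define $\tau_{g,g',z}\in G$ by $\tau_{g,g',z}(y)=g(z+g'^{-1}y)$. Let $\nu$ be the sum over $g,g'$ of the images of $\nu_{g,g'}$ under $z\mapsto\tau_{g,g',z}$. It is invariant under inversion, because $\tau_{g,g',z}^{-1}=\tau_{g',g,-z}$ and $|F_{g',g}(-z)|=|F_{g,g'}(z)|$.

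Now expand $|\Pi(x,y)|^2$. A product of terms belonging to two different pairs $(g,g')$ is a sum of $N^2$ exponentials in $(x,y)$, with bounded coefficients and frequencies of length at least $R$. Its integral against a function $\Phi\in C_c^\infty(\mathbb R^{2d})$ decays faster than any power of $R$. In the remaining terms we substitute $z=g^{-1}x-g'^{-1}y$ and obtain
$$\iint\Phi\,p_R\,dx\,dy\longrightarrow\int_G\int_{\mathbb R^d}\Phi(\tau y,y)\,dy\,d\nu(\tau). \tag{3.11}$$

*Step 4 (Weak tiling).* For $\Phi(x,y)=\psi(x)\omega(y)$, both sides of (3.11) are bounded by $C_\psi\|\omega\|_{L^1}$, by (3.10). So (3.11) remains true for $\psi\in C_c^\infty(\mathbb R^d)$ and $\omega=\mathbf 1_\Theta$. By orthonormality on $\Theta$, the left side is then
$$\frac{|\Theta|}N\sum_{j\in I_R}\int_{\mathbb R^d}\psi\,|e_j|^2 .$$
This tends to $\int\psi$, by (3.5), (3.6) and the separation of the frequencies. The right side is $\int\psi(x)\int_G\mathbf 1_{\tau\Theta}(x)\,d\nu(\tau)\,dx$. This proves (W1).

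Next, take $\Phi(x,y)=\Psi(x,y)|\varphi(x)-\varphi(y)|^2$ with $\Psi\in C_c^\infty(\Theta\times\Theta)$ and $0\le\Psi\le1$. By (3.9), the limit in (3.11) is zero. Let $\Psi$ increase to $\mathbf 1_{\Theta\times\Theta}$, and let $\varphi$ run through a countable family of real test functions separating the points of $\Theta$. We find that $\nu$-almost every $\tau$ fixes almost every point of the open set $\Theta\cap\tau^{-1}\Theta$. Hence that set is empty or $\tau=\mathrm{id}$. Evaluating (W1) inside $\Theta$ now gives $\nu(\{\mathrm{id}\})=1$, which proves (W2). ∎

The first part of the following proof adapts [5, Theorem 4.1] from translations to $G$. The second is a weighted form of the classical angle count for convex tiles (see [8]).

**Corollary 3.7.** *Suppose that the assumptions of Theorem 3.6 hold and that $\Theta$ is convex. Then $\overline\Theta$ is a polytope. If $d=2$, it has at most six sides.*

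*Proof.* Consider boundary points $x_1,\dots,x_n$ that have unique and pairwise distinct supporting hyperplanes. The midpoint of any two of them lies in $\Theta$, since otherwise a supporting hyperplane at the midpoint would contain both. Choose non-empty open sets $O_i\subset\mathbb R^d\setminus\overline\Theta$ within distance $1$ of $x_i$, so close to $x_i$ that $\frac12(O_i+O_l)\subset\Theta$ for $i\ne l$.

A convex set disjoint from $\Theta$ meets at most one $O_i$. By (W1), the motions $\tau$ for which $\tau\Theta$ meets a given $O_i$ have mass at least $1$. With (W2), this yields
$$n\le\nu\{\tau\mid\operatorname{dist}(\tau\Theta,\Theta)\le1\}<\infty .$$
A convex body is the intersection of its supporting half-spaces at points with a unique supporting hyperplane [12, Theorem 18.8]. There are only finitely many such half-spaces, so $\overline\Theta$ is a polytope.

Now let $d=2$. Suppose that $\Theta$ has $n$ vertices, with interior angles $\theta_v<\pi$. For vertices $v,w$, put $m_{vw}=\nu\{\tau\mid\tau w=v\}$. Invariance under inversion gives $m_{vw}=m_{wv}$. Let $\varepsilon_v$ be the mass of those $\tau$ for which $v$ lies in the relative interior of an edge of $\tau\Theta$.

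Fix $v$ and put $\Sigma_\tau=\{y\mid v+ty\in\tau\Theta\text{ for all small }t>0\}$. By (W2), $v\notin\tau\Theta$ for almost every $\tau$. So $\Sigma_\tau$ is empty, or an open sector of angle $\theta_w$ with $\tau w=v$, or an open half-plane. Apply (W1) at $v+y/l$ and let $l\to\infty$ through the integers. Dominated convergence gives
$$\int_G\mathbf 1_{\Sigma_\tau}(y)\,d\nu(\tau)=1\qquad\text{for almost every }y. \tag{3.12}$$
Integration over the unit disc yields $\sum_wm_{vw}\theta_w+\pi\varepsilon_v=2\pi$.

Since $\theta_v<\pi$, there are points $y_1,y_2\notin\Sigma_{\mathrm{id}}$ that satisfy (3.12) and whose midpoint lies in $\Sigma_{\mathrm{id}}$. By convexity and (W2), almost no $\Sigma_\tau$ contains both. Thus $\{\mathrm{id}\}$, $\{\tau\mid y_1\in\Sigma_\tau\}$ and $\{\tau\mid y_2\in\Sigma_\tau\}$ are essentially disjoint sets of mass $1$. It follows that $\sum_wm_{vw}+\varepsilon_v\ge3$. Summing the angle identities over $v$ and using the symmetry of $m_{vw}$, we obtain
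$$2\pi n=\sum_w\Big(\theta_w\sum_vm_{wv}+\pi\varepsilon_w\Big)\ge3\sum_w\theta_w=3(n-2)\pi .$$
Hence $n\le6$. ∎

By Example 1, the order $d=2$ cannot be lowered in the plane. The next example shows that six sides occur. It also shows that the conclusion of Theorem 3.6 cannot be strengthened to spectrality, because triangles are not spectral [2].

**Example 2** (Fundamental domains). Let $\Theta$ be the interior of a fundamental polytope of a discrete group $\Gamma\subset G$. The translations in $\Gamma$ form a lattice $\mathcal L$ of finite index. We identify $L^2(\Theta)$ with the $\Gamma$-invariant functions on the torus $\mathbb R^d/\mathcal L$. Average the characters $\chi_\xi$ of this torus over $\Gamma/\mathcal L$, keeping one non-zero average from each orbit that has one. This gives an orthogonal basis $\{\psi_\xi\}$ with $P_k(D)\psi_\xi=P_k(\xi)\psi_\xi$.

Signed permutations permute the derivatives $D^\alpha$ up to sign. So for smooth invariant $f$ and $g$, the function $\sum_{|\alpha|\le k}D^\alpha f\,\overline{D^\alpha g}$ is invariant. Integration by parts on the torus gives $\langle f,g\rangle_{H^k}=\langle P_k(D)f,g\rangle$. Hence the $\psi_\xi$ are orthogonal in every $H^k(\Theta)$, and the kernel
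$$h(x,y)=\sum_\xi e^{-|\xi|^2}\psi_\xi(x)\overline{\psi_\xi(y)}$$
has the same expansion at every order. It is non-degenerate of every order, because a test function on $\Theta$ extends to a smooth invariant function on the torus.

The construction applies to every triangle and every convex quadrilateral, with $\Gamma$ generated by the half-turns about the midpoints of the edges. It also applies to every centrally symmetric convex hexagon, with $\Gamma$ a lattice (see [7]).

## 4. Applications to Stochastic Processes

Let $X=(X_t)_{t\in\Theta}$ be a measurable centred random field with stationary covariance kernel $h(x,y)=\mathbb E[X_x\overline{X_y}]\in C^{k,k}$. An expansion $\{f_j\}$ of order $0$ gives the classical KL representation
$$X=\sum_jZ_jf_j,\qquad Z_j=\langle X,f_j\rangle/\|f_j\|^2,$$
with orthonormal scores $Z_j$.

### 4.1. Strict Improvement of the Classical Approximation

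If the terms in a finite set $I$ are retained, the remainder has covariance kernel $\sum_{j\notin I}f_j(x)\overline{f_j(y)}$. The variance identity of [9, Section 4] therefore gives
$$\mathbb E\Big\|X-\sum_{j\in I}Z_jf_j\Big\|_{H^k}^2=\sum_{j\notin I}\|f_j\|_{H^k}^2. \tag{4.1}$$
With the eigenvalues in decreasing order, the $m$-term approximation $X_{m,k}=\sum_{j\le m}\langle X,e_{j,k}\rangle_{H^k}e_{j,k}$ has error $\sum_{j>m}\lambda_{j,k}$. The next theorem shows that the classical expansion can match this only finitely often, even if its terms may be selected freely.

**Theorem 4.1.** *Let $k\ge1$ and let $h\in C^{k,k}$ be stationary and non-degenerate of order $k$. Suppose that $\Lambda$ is not a spectrum of $\Theta$. Then there is an $m_0$ such that*
$$\mathbb E\|X-X_{m,k}\|_{H^k}^2<\mathbb E\Big\|X-\sum_{j\in I}Z_jf_j\Big\|_{H^k}^2$$
*for every $m\ge m_0$, every expansion $\{f_j\}$ of order $0$ and every set $I$ of $m$ indices.*

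*Proof.* By non-degeneracy, $H_h$ is infinite-dimensional. Let $u_i=\sqrt{\lambda_{i,k}}\,e_{i,k}$, and let $\Pi$ be the orthogonal projection of $H_h$ onto $E=\operatorname{span}\{f_j\mid j\in I\}$. The error (4.1) equals
$$\operatorname{tr}B_k-\sum_i\lambda_{i,k}\|\Pi u_i\|_{H_h}^2 .$$
The numbers $\|\Pi u_i\|_{H_h}^2$ lie in $[0,1]$ and sum to $m$. So the error is at least $\sum_{i>m}\lambda_{i,k}$. In the case of equality, $E$ contains all $u_i$ with $\lambda_{i,k}>\lambda_{m,k}$ and is orthogonal to all $u_i$ with $\lambda_{i,k}<\lambda_{m,k}$. Then $E$ is invariant under $B_k$ as well as $B_0$.

For such an $E$, the complement $H_h\ominus E$ is orthogonal to $E$ in both $L^2$ and $H^k$. Choose a basis of $E$ that is orthogonal in both of these inner products. Each of its members satisfies (3.1). By Lemma 3.1 and linearity,
$$\langle P_k(D)f,f\rangle=\|f\|_{H^k}^2\qquad\text{for all }f\in E. \tag{4.2}$$

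Suppose that equality occurs for infinitely many $m$. Since $0<\lambda_{m,k}\to0$, a subsequence of the corresponding spaces is nested, $E_1\subset E_2\subset\cdots$, and has dense union in $H_h$. Diagonalizing $B_0$ on $E_1$ and on each $E_{n+1}\ominus E_n$ gives an expansion of order $0$ whose members all satisfy (4.2). By Proposition 3.3, $\Lambda$ is a spectrum, which is a contradiction. ∎

By Remark 1, the theorem applies on every domain to every stationary $C^{k,k}$ covariance with a non-zero spectral density.

### 4.2. Term-wise Differentiation under Weaker Assumptions

By Lemma 3.2, the term-wise relation says that differentiating a KL expansion of $X$ gives a KL expansion of each $\partial^\alpha X$, $|\alpha|\le k$. We now study this property without assuming non-degeneracy of order $k$. For $|\alpha|\le k$, let $S_\alpha$ be the Hilbert-Schmidt operator on $L^2(\mu)$ with kernel $\xi^\alpha s(\xi,\eta)\eta^\alpha$, and put
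$$r_\alpha(\xi,\eta)=\int s(\xi,\zeta)\,\zeta^\alpha\,s(\zeta,\eta)\,d\mu(\zeta).$$

**Lemma 4.2.** *Let $h\in C^{k,k}$ be stationary and $|\alpha|\le k$. Suppose that $h$ has an expansion for which both $\{f_j\}$ and $\{D^\alpha f_j\}$ are orthogonal in $L^2(\Theta)$. Then $S_0S_\alpha=S_\alpha S_0$, and*
$$(\xi^\alpha-\eta^\alpha)\,r_\alpha(\xi,\eta)=0\qquad\text{for all }\xi,\eta\in\Lambda. \tag{4.3}$$

*Proof.* The map $Uu=\int u(\xi)\chi_\xi\,d\mu(\xi)$ is a partial isometry from $L^2(\mu)$ onto $H_h$ (see [13, Theorem 4.21]). By Fubini's theorem,
$$\langle S_\alpha u,v\rangle_{L^2(\mu)}=\langle D^\alpha Uu,D^\alpha Uv\rangle .$$
So $S_0$ and $S_\alpha$ both vanish on $\ker U$, and both are diagonal in the orthonormal basis $\{U^*f_j\}$ of its complement. Hence they commute. The left side of (4.3) is the kernel of $S_\alpha S_0-S_0S_\alpha$, and it is continuous. ∎

**Theorem 4.3.** *Let $k\ge2$, let $h\in C^{k,k}$ be stationary, and suppose that $T_{h,0}$ is injective. Then the term-wise relation of order $k$ holds if and only if $\Lambda$ is a spectrum of $\Theta$.*

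*Proof.* The proof of (iii) ⇒ (ii) in Theorem 3.4 did not use non-degeneracy. For the converse, it suffices by that theorem to show that the term-wise relation makes $h$ non-degenerate of order $k$.

*Step 1 (Partial orthogonality).* Fix $i$ and choose $\alpha$ with $\xi^\alpha=\xi_i^2$. Let $d\tilde\mu=\xi_i^2\,d\mu$, and define $A\colon L^2(\Theta)\to L^2(\tilde\mu)$ by $Af(\xi)=\langle f,\chi_\xi\rangle$. Then $AA^*$ has kernel $s$, and $(AA^*)^2$ has kernel $r_\alpha$.

By (4.3), $(AA^*)^2$ commutes with multiplication by $\arctan(\xi_i^2)$. So does its non-negative square root $AA^*$. Hence $s(\xi,\eta)=0$ for $\xi,\eta\in\Lambda$ whenever $\xi_i^2$ and $\eta_i^2$ are distinct and non-zero.

If $\eta\in\Lambda$ and $\eta_i=0$, then (4.3) gives $AA^*A\chi_\eta=r_\alpha(\cdot,\eta)=0$ in $L^2(\tilde\mu)$. This implies $s(\cdot,\eta)=A\chi_\eta=0$ in $L^2(\tilde\mu)$. Altogether,
$$s(\xi,\eta)=0\qquad\text{for }\xi,\eta\in\Lambda,\text{ unless }|\xi_i|=|\eta_i|\text{ for all }i. \tag{4.4}$$

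*Step 2 (Non-degeneracy).* Nearby frequencies are not orthogonal, so (4.4) shows that $\Lambda$ is discrete. Every $\xi\in\Lambda$ is thus an atom of $\mu$, and $\chi_\xi\in H_h$. For $a\in[0,\infty)^d$ put
$$E_a=\operatorname{span}\{\chi_\xi\mid\xi\in\Lambda,\ |\xi_i|=a_i\text{ for all }i\}.$$
By (4.4), these spaces are mutually orthogonal in both $L^2$ and $H^k$. By injectivity, their sum is dense in $L^2(\Theta)$.

Let $\Pi_a$ be the $L^2$-projection onto $E_a$, and let $\varphi\in C_c^\infty(\Theta)$. Integration by parts gives $\Pi_a(1-\Delta)^k\varphi=(1+|a|^2)^k\Pi_a\varphi$. By Lemma A.1,
$$\sum_a\|\Pi_a\varphi\|_{H^k}^2\le C\sum_a(1+|a|)^{2k}\|\Pi_a\varphi\|^2\le C\|(1-\Delta)^k\varphi\|^2<\infty .$$
So $\varphi=\sum_a\Pi_a\varphi$ converges in $H^k(\Theta)$, as required. ∎

On an interval, one derivative is enough, and injectivity can be dropped as well.

**Theorem 4.4.** *Let $\Theta$ be an interval of length $L$, and let $h\in C^{1,1}$ be stationary with $\dim H_h=\infty$. Then the expansions of orders $0$ and $1$ coincide if and only if $\Lambda\subset a+\frac{2\pi}L\mathbb Z$ for some $a\in\mathbb R$.*

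For a real stationary process on the line, $\mu$ is symmetric. The condition then says that the process is periodic, $X_{t+L}=X_t$, or antiperiodic, $X_{t+L}=-X_t$.

*Proof.* If $\Lambda$ lies in such a coset, the functions $\mu(\{\xi\})^{1/2}\chi_\xi$, $\xi\in\Lambda$, form a common expansion.

Conversely, a common expansion has orthogonal derivatives, so Lemma 4.2 applies with $\alpha=1$. The kernel $r_1(\xi,\eta)\eta$ of $S_0S_1$ vanishes off the diagonal of $\Lambda\times\Lambda$. Therefore $S_0S_1$ is multiplication by
$$\kappa(\xi)=\xi\,r_1(\xi,\xi)\,\mu(\{\xi\}).$$
By (3.3), $\operatorname{tr}(S_0S_1)=\|K_1\|_{HS}^2$, which is positive because $h$ is not constant. So $\kappa$ takes some non-zero value. Since $S_0S_1$ is compact, the corresponding level set $M$ is a finite set of atoms.

The operator $S_0$ commutes with $S_0S_1$. Hence $s(\xi,\eta)=0$ for every $\xi\in M$ and $\mu$-almost every $\eta\notin M$. On an interval, this forces $\xi-\eta\in\frac{2\pi}L\mathbb Z$. Since $\dim H_h=\infty$, we have $\mu(\mathbb R\setminus M)>0$. Thus $M$ and almost all remaining frequencies lie in a single coset. ∎

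The assumption of infinite rank cannot be replaced by any finite lower bound on the rank.

**Example 3** (Exceptional processes of every even rank). Fix $n\ge1$. On $\Theta=(-1,1)$ consider
$$h(x,y)=\sum_{p=1}^n\frac{b_p}{\xi_p}\cos\xi_p(x-y),\qquad b_p>0,\quad 0<\xi_1<\dots<\xi_n .$$
The space $H_h$ is spanned by the $2n$ functions $\cos\xi_px$ and $\sin\xi_px$. The expansions of orders $0$ and $1$ coincide if $K=T_{h,0}$, restricted to $H_h$, is also self-adjoint for the $H^1$ inner product. Indeed, its eigenspaces are then orthogonal in both inner products, and each has a basis that is orthogonal in both.

The operator $K$ preserves parity, and $f\mapsto(Kf)''$ is self-adjoint on $L^2$. For $f,g\in H_h$ of equal parity, integration by parts therefore gives
$$\langle Kf,g\rangle_{H^1}-\langle f,Kg\rangle_{H^1}=2\Big[(Kf)'(1)\overline{g(1)}-f(1)\overline{(Kg)'(1)}\Big].$$
For opposite parities the left side vanishes. It thus suffices to have $(Kf)'(1)=-f(1)$ for even $f\in H_h$ and $(Kf)'(1)=f(1)$ for odd $f\in H_h$. Write $\operatorname{sinc}t=(\sin t)/t$ and $M^\pm_{pl}=\operatorname{sinc}(\xi_p-\xi_l)\pm\operatorname{sinc}(\xi_p+\xi_l)$. These conditions become
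$$\sum_lM^+_{pl}\,b_l\sin\xi_l=\cos\xi_p,\qquad\sum_lM^-_{pl}\,b_l\cos\xi_l=\sin\xi_p,\qquad p=1,\dots,n. \tag{4.5}$$

Put $\xi_p=2\pi Np+\phi_p$ with $N\in\mathbb N$, and let $\epsilon=1/N$. Whenever $p\pm l\ne0$,
$$\operatorname{sinc}(\xi_p\pm\xi_l)=\frac{\epsilon\sin(\phi_p\pm\phi_l)}{2\pi(p\pm l)+\epsilon(\phi_p\pm\phi_l)} .$$
So (4.5) is a system in $(b,\phi)$ that extends smoothly to $\epsilon=0$. There it reads
$$b_p\sin\phi_p=\cos\phi_p,\qquad b_p\cos\phi_p=\sin\phi_p .$$
This has the solution $b_p=1$, $\phi_p=\pi/4$. Its Jacobian is block diagonal, and each block has determinant $-2$. By the implicit function theorem, (4.5) has a nearby solution for every large $N$. The expansions of orders $0$ and $1$ then coincide. However, the frequencies $\pm\xi_1$ differ by approximately $\pi/2$ modulo $\pi$, so they do not lie in one coset of $\pi\mathbb Z$.

**Remark 2** (What is not settled). Theorem 3.6 gives a necessary condition only. For $d\ge3$ we do not know whether fewer than the orders $0,\dots,d$ suffice there. We also do not know whether injectivity of $T_{h,0}$ can replace non-degeneracy in the implication (i) ⇒ (iii) of Theorem 3.4, apart from the case $d=k=1$, which follows from Theorem 4.4.

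## Appendix A. Additional results and proofs

**Lemma A.1.** *Let $a\in[0,\infty)^d$, and let $f$ be a smooth function on $\mathbb R^d$ with $D_i^2f=a_i^2f$ for $i=1,\dots,d$. Then $\|f\|_{H^k}\le C(1+|a|)^k\|f\|$, where $C$ depends only on $\Theta$ and $k$.*

*Proof.* Let $I\subset I'$ be non-empty bounded open intervals. We claim that all solutions of $y''=-b^2y$ with $b\ge0$ satisfy
$$\|y\|_{L^2(I')}+(1+b)^{-1}\|y'\|_{L^2(I')}\le C(I,I')\,\|y\|_{L^2(I)} .$$
For $b\ge2/|I|$, write $y=c_+e^{ibt}+c_-e^{-ibt}$. The claim follows from
$$\|y\|_{L^2(I)}^2\ge(|I|-1/b)\big(|c_+|^2+|c_-|^2\big).$$
For $b\le2/|I|$ it follows by compactness. Here the basis $\cos bt$, $b^{-1}\sin bt$, read as $1,t$ at $b=0$, depends continuously on $b$ and stays linearly independent on $I$.

Choose boxes $\prod_iI_i\subset\Theta\subset\prod_iI_i'$. Applying the claim in one variable at a time gives $\|D_if\|\le C(1+a_i)\|f\|$. The derivatives of $f$ satisfy the same equations as $f$, so iteration completes the proof. ∎
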